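# On entanglement-assisted capacity as the convergence threshold for approximate quantum error correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extendibility hierarchies of semi-definite programs bound the optimal fidelity of approximate quantum error correction from above, and Koßmann *et al.* [arXiv:2507.12326] showed how to reduce their size for independent and identically distributed noise. We determine which level of their hierarchy is needed, for every such noise model. For $m$ uses of a channel with entanglement-assisted classical capacity $C_E$, there is a sharp threshold at level $2^{mC_E}$. At any smaller exponent the bound tends to one, whatever the size of the code. At any larger exponent it is asymptotically exact. The proof rests on a new quantum de Finetti theorem in trace norm, which preserves linear constraints and in which the max-information of the noise replaces all dimension factors. For Pauli noise we also obtain the Gaussian profile of the transition. Finally, we extend both encoder and decoder and impose all non-signaling and partial transpose constraints between the copies. At subexponential levels, even this hierarchy gives no capacity bound beyond no-cloning and its own first level.

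## 1. Introduction

### 1.1. Motivation

Approximate quantum error correction (AQEC) asks for the largest fidelity $F(\mathcal N,d_L)$ with which a $d_L$-dimensional system can be sent through a noisy channel $\mathcal N$. See-saw iterations produce good codes [1], but certifying that a code is nearly optimal requires an upper bound. Leung and Matthews obtained such bounds from non-signaling and positive partial transpose (PPT) relaxations [2]. Following the approach of [3] to separability, Berta, Borderi, Fawzi and Scholz extended these to a converging hierarchy of semi-definite programs (SDPs) [4]. Its error at level $n$ is at most $\mathrm{poly}(d_L,d_P)/\sqrt n$, where $d_P$ is the physical dimension, and they asked in which settings convergence is faster.

The case of most interest is independent and identically distributed (iid) noise, $\mathcal N=\mathcal M^{\otimes m}$. Koßmann, Zeiss, Fawzi and Berta [5] showed how to combine the symmetry of such noise with the extendibility symmetry exploited in [6]. They also rounded outer solutions to codes by measuring some of the copies, and suggested looking for measurements adapted to the problem. Symmetry reduction makes low levels accessible, but the convergence guarantee only applies at levels exponential in $m$. This leaves the basic question open: *at which level does the hierarchy start to describe a given noise channel?*

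Existing de Finetti theorems do not answer this. The trace-norm bounds of [7], and the recent improvements in [8, 9, 10], depend polynomially on the local dimensions or on the block dimensions of a constraint algebra. For one-way local measurements the dependence becomes logarithmic [11, 12]. For bosonic states in Hilbert–Schmidt norm it disappears [8]. However, passing from these weaker norms to the channel fidelity again costs dimension factors. On the side of lower bounds, the results of [13] concern specially constructed separability instances rather than a prescribed channel.

### 1.2. Overview of results

We answer the question for every channel. Write $\mathrm{SDP}_n$ for level $n$ of the hierarchy in [5], and $\log\lambda(\mathcal N)$ for the max-information of $\mathcal N$.

- **A dimension-free de Finetti theorem.** Consider a permutation-invariant state with arbitrary quantum side information, of which one copy is observed through a channel $\mathcal N$. Measuring half of the copies decouples that copy from the side information, up to trace-norm error $O(\sqrt{\lambda(\mathcal N)/n})$ (Theorem 3.3). Using this measurement in the rounding scheme of [5] gives
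$$0\le \mathrm{SDP}_n(\mathcal N,d_L)-F(\mathcal N,d_L)\le 6\sqrt{\frac{\lambda(\mathcal N)}{\lfloor n/2\rfloor}},$$
with no dependence on the logical or physical dimension (Theorem 4.1).

- **A sharp threshold for iid noise.** At level $n=2^{rm}$, the hierarchy for $\mathcal M^{\otimes m}$ is asymptotically trivial if $r<C_E(\mathcal M)$ and asymptotically exact if $r>C_E(\mathcal M)$. Both statements are uniform in $d_L$ (Theorem 4.3). The critical level thus has a single-letter formula, although the hierarchy approximates unassisted quantum coding, for which none is known. For Pauli noise we resolve the critical window (Corollary 4.4).

- **Collapse of the strengthened hierarchy.** One can extend the decoder as well, and add all non-signaling and PPT constraints. Unless $\mathcal M$ is antidegradable, all subexponential levels then give the same capacity bound as the first level. They certify zero capacity if and only if $\mathcal M$ is PPT or antidegradable (Theorem 5.1 and Corollary 5.3). In particular, they cannot improve the no-cloning threshold $p=1/4$ of the depolarizing channel.

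Several ingredients come from earlier work. Lemma 3.1 is a form of the argmax method of Jeronimo, Wu and Xu [8]. The scale $\lambda$ is familiar from the convex split lemma [14], which treats a specific mixture of tensor products instead of an arbitrary symmetric state. Our lower bound applies position-based coding [15, 16]. The main new steps are the measurement constructed in Lemma 3.2, its use in Theorem 3.3, and the extensions built in Section 5.

Section 2 fixes the framework and Section 3 proves the de Finetti theorem. Section 4 contains the rounding and the threshold, and Section 5 treats the additional constraints.

## 2. Approximate quantum error correction (AQEC)

### 2.1. Framework

All spaces are finite-dimensional, logarithms are binary, and $\|\cdot\|$ is the operator or vector norm. A *test* is an operator between $0$ and $\mathbb 1$. Identity maps on spectator systems are omitted. The unnormalized Choi operator of a map is $J_{\mathcal N}=\sum_{ij}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$.

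Let $\mathcal N$ map $\bar P$ to $P$, and let $\Phi_{\bar LL}$ be the maximally entangled state of Schmidt rank $d_L$. An encoder is given by its Choi state $\tau_{\bar L\bar P}$, with $\tau_{\bar L}=\mathbb 1/d_L$. A decoder is given by its Choi operator $D_{PL}\ge0$, with $\operatorname{tr}_LD=\mathbb 1_P$. The channel fidelity is
$$F(\mathcal N,d_L)=\max_{D,\tau}f_{\mathcal N}(D\otimes\tau),\qquad f_{\mathcal N}(X)=\operatorname{tr}\big[(J_{\mathcal N}^T\otimes\Phi)X\big].$$
We use the same definitions for completely positive trace non-increasing maps. For any such map put
$$\lambda(\mathcal N)=\min\{\operatorname{tr}\sigma:\ J_{\mathcal N}\le\mathbb 1\otimes\sigma\}.$$
For a channel, $\log\lambda$ is its max-information [17]. Replacing $J_{\mathcal N}$ by $\mathbb 1\otimes\sigma$ shows that
$$F(\mathcal N,d_L)\le\lambda(\mathcal N)/d_L^2.\tag{1}$$
The entanglement-assisted classical capacity is $C_E(\mathcal M)=\max_\varphi I(P:R)_{\mathcal M(\varphi)}$, with the maximum over states $\varphi_{\bar PR}$ [18].

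### 2.2. An SDP hierarchy

Write $B_i=(\bar L\bar P)^{(i)}$ for the $i$-th copy of the encoder system. Up to conventions for normalization and transposition, the program $\mathrm{SDP}_n(\mathcal N,d_L)$ of [5] maximizes $f_{\mathcal N}(X_{PLB_1})$ over operators $X$ on $PLB_1\cdots B_n$ such that

- (i) $X\ge0$ and $\operatorname{tr}X=d_P$,
- (ii) $X$ is invariant under permutations of $B_1,\dots,B_n$,
- (iii) $\operatorname{tr}_LX=\mathbb 1_P\otimes\rho_{B_1\cdots B_n}$ for a state $\rho$,
- (iv) $\operatorname{tr}_{\bar P^{(n)}}\rho=\rho_{B_1\cdots B_{n-1}}\otimes\mathbb 1/d_L$.

The optional non-signaling constraint from encoder to decoder in [5] is (iv) with $X$ in place of $\rho$. We denote the resulting value by $\mathrm{SDP}^{\rm ns}_n$, so that $F\le\mathrm{SDP}_n^{\rm ns}\le\mathrm{SDP}_n$.

A feasible point describes a decoder with quantum side information about $n$ encoders.

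**Lemma 2.1.** *An operator $X$ satisfies (i)–(iii) if and only if*
$$X=\sum_{ij}|i\rangle\langle j|_P\otimes\mathcal D\big(|i\rangle\langle j|\otimes\omega_{AB_1\cdots B_n}\big)\tag{2}$$
*for a channel $\mathcal D:PA\to L$ and an extension $\omega$ of $\rho$ that is invariant under permutations of the $B_i$. In this case $T=\mathcal D^\dagger(\Phi)$, an operator on $A\bar LP$, satisfies*
$$f_{\mathcal N}(X_{PLB_1})=\operatorname{tr}[T\,\mathcal N(\omega_{AB_1})],\qquad 0\le T\le\mathbb 1,\qquad\operatorname{tr}_{\bar L}T=\mathbb 1/d_L.\tag{3}$$

*Proof.* Formula (2) implies (i)–(iii). Conversely, let $A$ be a copy of the support of $\rho$. By (iii), $\rho^{-1/2}X\rho^{-1/2}$ is the Choi operator of a channel $\mathcal D:PA\to L$, in an eigenbasis $\{|a\rangle\}$ of $\rho$. Then (2) holds for the purification $\sum_a\sqrt{\rho_a}\,|a\rangle|a\rangle$. By (ii), averaging this state over permutations of the $B_i$ does not change $X$. Finally, (3) follows from (2), since $\mathcal D^\dagger$ is unital and completely positive. ∎

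## 3. A dimension-free de Finetti theorem

### 3.1. Measuring many averages at once

For an operator $h$ on $B$, let $\bar h=\frac1k\sum_{l=1}^kh^{(l)}$ be its average over $k$ copies. We first record what maximal overlap with a tensor power implies for such averages (cf. [8]).

**Lemma 3.1.** *Let $\phi\in C\otimes\mathrm{Sym}^k(B)$ be nonzero, and let the unit vector $u\in B$ maximize the norm of $w=\langle u^{\otimes k}|\phi\rangle\in C$. Scale $\phi$ so that $\|w\|=1$. For Hermitian $h$ put*
$$z=\langle u|h|u\rangle,\qquad y=\langle u^{\otimes k}|(\bar h-z)|\phi\rangle,\qquad y'=\langle u^{\otimes k}|(\bar h-z)^2|\phi\rangle.$$
*Then $\|y\|^2\le\operatorname{Re}\langle w|y'\rangle$ and $\|y\|^2\le\langle u|h^2|u\rangle/k$.*

*Proof.* Tensor powers span the symmetric subspace, so $w\neq0$. Let $v=\langle u|(h-z)^2|u\rangle$. For $\zeta\in\mathbb C$, comparing $u$ with $e^{\bar\zeta(h-z)/k}u$ gives
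$$\big\|\langle u^{\otimes k}|e^{\zeta(\bar h-z)}|\phi\rangle\big\|^2\le\langle u|e^{2\operatorname{Re}\zeta\,(h-z)/k}|u\rangle^k.$$
Expanding both sides,
$$2\operatorname{Re}\big(\zeta\langle w|y\rangle\big)+|\zeta|^2\|y\|^2+\operatorname{Re}\big(\zeta^2\langle w|y'\rangle\big)\le\frac{2v}{k}(\operatorname{Re}\zeta)^2+O(|\zeta|^3).$$
Hence $\langle w|y\rangle=0$. Imaginary $\zeta$ gives the first claim. Real $\zeta$ gives $\|y\|^2+\operatorname{Re}\langle w|y'\rangle\le2v/k$, and the second claim follows from the first. ∎

The next lemma replaces arbitrarily many non-commuting averages by the outcome of one measurement. Related statements are known for fixed dimension as $k\to\infty$ [19], and without dimension dependence for iid states [20]. We need a bound that is free of dimensions and holds for entangled states.

**Lemma 3.2.** *Let $h_1,\dots,h_N$ be Hermitian operators on $B$ with $\sum_\alpha h_\alpha^2\le\mathbb 1$. Let $Y_1,\dots,Y_N$ be Hermitian operators on $C$, and let $\rho$ be a state on $CB^{\otimes k}$. There are a finite POVM $\{\Lambda_x\}$ on $B^{\otimes k}$ and vectors $z^x\in\mathbb R^N$ such that*
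$$\sum_{x,\alpha}\operatorname{tr}\big[\rho\,(Y_\alpha-z_\alpha^x)^2\otimes\Lambda_x\big]\le\frac32\sum_\alpha\operatorname{tr}\big[\rho\,(Y_\alpha-\bar h_\alpha)^2\big]+\frac3k.\tag{4}$$

*Proof.* By enlarging $C$ we may assume that $\rho$ is pure. Every decomposition $\rho_C=\sum_xp_x|w_x\rangle\langle w_x|$ is then induced by a POVM on $B^{\otimes k}$. Let $b$ be the right-hand side of (4), and put $c(z)=\sum_\alpha(Y_\alpha-z_\alpha)^2$. It suffices to show that the compact convex set
$$\operatorname{conv}\Big\{\big(|w\rangle\langle w|,\ \langle w|c(z)|w\rangle\big):\ \|w\|=1,\ \|z\|\le1\Big\}$$
meets the ray $\{(\rho_C,t):t\le b\}$.

Suppose it does not. Strict separation gives a Hermitian $Y_0$ and a real $s$ such that
$$\langle w|Y_0+s\,c(z)|w\rangle>\operatorname{tr}[Y_0\rho_C]+st\tag{5}$$
for all these $w,z$ and all $t\le b$. Letting $t\to-\infty$ shows $s\ge0$. Averaging over the eigenvectors of $\rho_C$ excludes $s=0$, so we may take $s=1$. Consider
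$$H=Y_0+\tfrac32\sum_\alpha(Y_\alpha-\bar h_\alpha)^2.$$
Its lowest eigenvalue $e$ satisfies
$$e\le\operatorname{tr}[\rho H]=\operatorname{tr}[Y_0\rho_C]+b-3/k.\tag{6}$$

We next move an eigenvector into a symmetric subspace. With $U_\pi$ the permutation operators, the map
$$|\psi\rangle\mapsto\frac1{\sqrt{k!}}\sum_{\pi\in S_k}U_\pi|\psi\rangle\otimes U_\pi|1,2,\dots,k\rangle$$
is an isometry from $B^{\otimes k}$ into $\mathrm{Sym}^k(B\otimes\mathbb C^k)$. It intertwines $H$ with $H\otimes\mathbb 1$, because $H$ commutes with every $U_\pi$. After replacing $B$ by $B\otimes\mathbb C^k$ and $h_\alpha$ by $h_\alpha\otimes\mathbb 1$, we therefore have $H\phi=e\phi$ for a nonzero $\phi\in C\otimes\mathrm{Sym}^k(B)$.

Apply Lemma 3.1 to $\phi$ and each $h_\alpha$, obtaining $u,w,z_\alpha,y_\alpha,y'_\alpha$. Then $\|z\|\le1$ and $\sum_\alpha\|y_\alpha\|^2\le1/k$. With $a_\alpha=(z_\alpha-Y_\alpha)w$,
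$$\begin{aligned}
e=\langle w\otimes u^{\otimes k}|H|\phi\rangle
&=\langle w|Y_0|w\rangle+\tfrac32\sum_\alpha\Big(\|a_\alpha\|^2+2\operatorname{Re}\langle a_\alpha|y_\alpha\rangle+\operatorname{Re}\langle w|y'_\alpha\rangle\Big)\\
&\ge\langle w|Y_0|w\rangle+\tfrac32\sum_\alpha\|a_\alpha+y_\alpha\|^2\\
&\ge\langle w|Y_0+c(z)|w\rangle-3/k.
\end{aligned}$$
The last step uses $\|a\|^2\le\frac32\|a+y\|^2+3\|y\|^2$. Together with (5) at $t=b$, this contradicts (6). ∎

### 3.2. Decoupling behind a channel

**Theorem 3.3 (Dimension-free de Finetti theorem).** *Let $n\ge2$ and $k=\lfloor n/2\rfloor$. Let $\omega_{AB_1\cdots B_n}$ be a state invariant under permutations of the $B_i$. Let $\mathcal N:B\to O$ be completely positive and trace non-increasing, with $J_{\mathcal N}\le\mathbb 1\otimes\sigma$. There is a POVM on the last $k$ copies, with outcome probabilities $p_x$ and conditional states $\omega^x$, such that the operators*
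$$\Delta_x=\mathcal N\big(\omega^x_{AB_1}-\omega^x_A\otimes\omega^x_{B_1}\big)$$
*satisfy, for all Hermitian $T_x$ on $AO$,*
$$\sum_xp_x\operatorname{tr}[T_x\Delta_x]\le\frac6{\sqrt k}\Big(\sum_xp_x\operatorname{tr}\big[(\omega_A^x\otimes\sigma)T_x^2\big]\Big)^{1/2}.\tag{7}$$
*In particular, an optimal $\sigma$ gives $\sum_xp_x\|\Delta_x\|_1\le6\sqrt{\lambda(\mathcal N)/k}$.*

*Proof.* *Step 1: the observables.* Write $\sigma=\sum_i\sigma_i|i\rangle\langle i|$ with $\sigma_i>0$. All outputs of $\mathcal N$ lie in the support of $\sigma$, so only these indices matter. Put $g_{ij}=\mathcal N^\dagger(|i\rangle\langle j|)$ and $g=\sum_{ij}|i\rangle\langle j|\otimes g_{ij}$.

The map $Y\mapsto\operatorname{tr}[\sigma Y]\mathbb 1-\mathcal N^\dagger(Y)$ is the adjoint of a completely positive map. Hence $0\le g\le\sigma\otimes\mathbb 1$, which implies $g(\sigma^{-1}\otimes\mathbb 1)g\le g$. Tracing out the first factor gives
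$$\sum_{ij}\sigma_i^{-1}g_{ij}^\dagger g_{ij}\le\mathcal N^\dagger(\mathbb 1)\le\mathbb 1.$$
Thus $h_{ij}=g_{ij}/\sqrt{\sigma_i+\sigma_j}$ satisfy $h_{ij}^\dagger=h_{ji}$ and $\sum_{ij}h_{ij}^\dagger h_{ij}\le\mathbb 1$. Let $(h_\alpha)$ list the Hermitian real and imaginary parts of all the $h_{ij}$. Since the family is closed under adjoints, $\sum_\alpha h_\alpha^2=\sum_{ij}h_{ij}^\dagger h_{ij}\le\mathbb 1$.

*Step 2: the measurement.* Apply Lemma 3.2 to the last $k$ copies, taking $Y_\alpha$ to be the average of $h_\alpha$ over the first $k$ copies. With $l'=n-k+l$,
$$Y_\alpha-\bar h_\alpha=\frac1k\sum_{l=1}^k\big(h_\alpha^{(l)}-h_\alpha^{(l')}\big).$$
The cross terms in the square have zero expectation, because exchanging $l$ and $l'$ reverses their sign. Therefore $\sum_\alpha\operatorname{tr}[\omega(Y_\alpha-\bar h_\alpha)^2]\le4/k$, and the right-hand side of (4) is at most $9/k$.

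Write $\langle\cdot\rangle_x$ for expectation in $\omega^x$. Replacing $z_\alpha^x$ by $\langle Y_\alpha\rangle_x$ can only decrease the left-hand side of (4). In terms of
$$\delta^x_{ij}=\frac1k\sum_{l=1}^kh_{ij}^{(l)}-\langle h_{ij}^{(1)}\rangle_x,$$
which again satisfy $(\delta_{ij}^x)^\dagger=\delta_{ji}^x$, this says
$$\sum_xp_x\sum_{ij}\big\langle(\delta_{ij}^x)^\dagger\delta_{ij}^x\big\rangle_x\le\frac9k.\tag{8}$$

*Step 3: the correlations.* Fix $x$ and let $T_{ij}=\langle i|T_x|j\rangle$, an operator on $A$. The state $\omega^x$ is symmetric in the first $k$ copies, so
$$\operatorname{tr}[T_x\Delta_x]=\sum_{ij}\sqrt{\sigma_i+\sigma_j}\,\langle T_{ij}\otimes\delta_{ij}^x\rangle_x=2\operatorname{Re}\sum_{ij}\frac{\sigma_i}{\sqrt{\sigma_i+\sigma_j}}\langle T_{ij}\otimes\delta_{ij}^x\rangle_x.$$
The second equality holds because the expectations for $(i,j)$ and $(j,i)$ are complex conjugates. Cauchy–Schwarz and $\sigma_i^2/(\sigma_i+\sigma_j)\le\sigma_i$ give
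$$\operatorname{tr}[T_x\Delta_x]\le2\Big(\sum_{ij}\sigma_i\langle T_{ij}T_{ij}^\dagger\rangle_x\Big)^{1/2}\Big(\sum_{ij}\big\langle(\delta_{ij}^x)^\dagger\delta_{ij}^x\big\rangle_x\Big)^{1/2}.$$
The first sum is at most $\operatorname{tr}[(\omega_A^x\otimes\sigma)T_x^2]$. Averaging over $x$, applying Cauchy–Schwarz again and using (8) proves (7). For the last claim take $T_x=\operatorname{sgn}\Delta_x$. ∎

The measurement acts on the given copies and not on purifications of them. The conditional states therefore inherit all linear constraints of the type considered in [4].

## 4. Inner bounds and the convergence threshold

### 4.1. Rounding to inner points

**Theorem 4.1 (Inner bounds).** *Let $\mathcal N$ be completely positive and trace non-increasing, and let $X$ be feasible at level $n\ge2$. There is a measurement on $k=\lfloor n/2\rfloor$ encoder copies whose conditional marginals $(D^x,\tau^x)$ are valid codes with*
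$$\sum_xp_xf_{\mathcal N}(D^x\otimes\tau^x)\ge f_{\mathcal N}(X_{PLB_1})-6\sqrt{\lambda(\mathcal N)/k}.$$
*Consequently, $\mathrm{SDP}_n(\mathcal N,d_L)-F(\mathcal N,d_L)\le6\sqrt{\lambda(\mathcal N)/k}$ for every $d_L$.*

*Proof.* Take $\omega,\mathcal D,T$ from Lemma 2.1, and let $\sigma$ attain $\lambda(\mathcal N)$. The Choi operator of $\mathrm{id}_{\bar L}\otimes\mathcal N$ is at most $\mathbb 1\otimes\sigma'$, where $\sigma'=d_L\mathbb 1_{\bar L}\otimes\sigma$. Apply Theorem 3.3 to this map.

By (ii) and (iv), $\tau^x=\omega^x_{B_1}$ has marginal $\mathbb 1/d_L$ on $\bar L$, so it is an encoder. The conditional marginal $D^x$ is the Choi operator of the channel $\mathcal D(\,\cdot\otimes\omega_A^x)$. This code has fidelity $\operatorname{tr}[T\mathcal N(\omega_A^x\otimes\tau^x)]$, so the average loss is $\sum_xp_x\operatorname{tr}[T\Delta_x]$. By (3),
$$\operatorname{tr}[(\omega_A^x\otimes\sigma')T^2]\le d_L\operatorname{tr}\big[(\omega_A^x\otimes\sigma)\operatorname{tr}_{\bar L}T\big]=\lambda(\mathcal N).$$
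The logical dimension has cancelled, and (7) gives the claim. ∎

### 4.2. Outer points from position-based coding

For the converse, we let the side information contain the logical systems of all $n$ encoders. The decoder then only needs to find out which encoder used the channel.

We use the following form of position-based coding [15], due to Cheng [16]. Let $\mathcal N$ be a channel, $\varphi_{\bar PR}$ a state, $\xi=\mathcal N(\varphi)$, and $W$ a test on $PR$. Put
$$\alpha=\operatorname{tr}[(\mathbb 1-W)\xi],\qquad\beta=\operatorname{tr}[W(\xi_P\otimes\xi_R)].$$
Suppose that $N$ copies of $\varphi$ are prepared and the $\bar P$-part of a uniformly chosen copy is sent through $\mathcal N$. Then a measurement on $PR_1\cdots R_N$ identifies that copy with error probability at most $\alpha+N\beta$.

**Proposition 4.2.** *For all $n$ and $d_L$,*
$$\mathrm{SDP}_n(\mathcal N,d_L)\ge1-\alpha-n\beta,\qquad\mathrm{SDP}^{\rm ns}_n(\mathcal N,d_L)\ge1-\alpha-nd_L^2\beta.$$

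*Proof.* Start from $\bigotimes_{i=1}^n\Phi_{\bar L^{(i)}L_i}\otimes\varphi_{\bar P^{(i)}R_i}$, and let $A$ consist of all the $L_i$ and $R_i$. Let $\omega$ be the average of this state over permutations of the $B_i$ alone. Then (iv) holds. In $\omega_{AB_1}$, the system $B_1$ is paired with $L_jR_j$ for a uniformly random $j$. The decoder estimates $j$ from $PR_1\cdots R_n$ and outputs the corresponding $L_j$. A correct estimate gives fidelity one, which proves the first bound.

For the second bound, let encoder $i$ share with $A$ one maximally entangled pair of rank $d_L$ and $d_L^2$ copies of $\varphi$. It performs the teleportation measurement on its logical input. On obtaining the uniformly distributed outcome $y$, it outputs its part of copy $(i,y)$ and discards everything else. Symmetrize as before. The decoder estimates $(i,y)$ among $nd_L^2$ possibilities and completes the teleportation. Each encoder acts locally on a shared state, so the additional non-signaling constraint holds. ∎

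### 4.3. The threshold for iid noise

**Theorem 4.3 (Sharp threshold).** *Let $\mathcal M$ be any channel, and let $(n_m)$ be levels with $\frac1m\log n_m\to r$.*

*(a) If $r>C_E(\mathcal M)$, then*
$$\sup_{d_L}\big[\mathrm{SDP}_{n_m}(\mathcal M^{\otimes m},d_L)-F(\mathcal M^{\otimes m},d_L)\big]\to0.$$

*(b) If $r<C_E(\mathcal M)$, then*
$$\inf_{d_L}\mathrm{SDP}_{n_m}(\mathcal M^{\otimes m},d_L)\to1,$$
*and the supremum in (a) tends to one. If $\log d_L=o(m)$, then also $\mathrm{SDP}^{\rm ns}_{n_m}(\mathcal M^{\otimes m},d_L)\to1$.*

*Proof.* (a) Fix $r'$ with $C_E<r'<r$. The quantum reverse Shannon theorem [21, 22] provides channels $\mathcal N_m$ with $\|\mathcal M^{\otimes m}-\mathcal N_m\|_\diamond\to0$ that are implemented with a shared state $\eta_{R'R}$ and at most $2^{r'm}$ classical messages. That is,
$$\mathcal N_m(\xi)=\sum_c\mathcal D_c\big(\operatorname{tr}_{\bar PR'}[\Lambda_c(\xi\otimes\eta)]\big)$$
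for a POVM $\{\Lambda_c\}$ on $\bar PR'$ and channels $\mathcal D_c$. Replacing each $\Lambda_c$ by $\mathbb 1$ adds a completely positive map. Hence $J_{\mathcal N_m}\le\mathbb 1\otimes\sum_c\mathcal D_c(\eta_R)$ and $\lambda(\mathcal N_m)\le2^{r'm}$.

By (3), changing the channel changes the value of any feasible point by at most the diamond distance. Theorem 4.1 therefore bounds the supremum by
$$2\|\mathcal M^{\otimes m}-\mathcal N_m\|_\diamond+6\sqrt{2^{r'm}/\lfloor n_m/2\rfloor}\ \to\ 0.$$

(b) Fix $r'$ with $r<r'<C_E$, let $\varphi$ attain $C_E$, and put $\xi=\mathcal M(\varphi)$. The quantum Stein lemma [23], applied to $\xi^{\otimes m}$ and $(\xi_P\otimes\xi_R)^{\otimes m}$, gives tests with $\alpha\to0$ and $\beta\le2^{-r'm}$. Proposition 4.2 gives the limits for $\mathrm{SDP}$ and $\mathrm{SDP}^{\rm ns}$. The statement about the gap follows from (1) by taking $d_L$ large. ∎

Large logical dimensions are not needed to see the gap in (b). It tends to one at every rate above the quantum capacity, since $F\to0$ there by the strong converse [24, 25].

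### 4.4. Example: Pauli noise

Let $\mathcal M$ be a qubit Pauli channel with error distribution $q$. For a random error string $e\sim q^{\otimes m}$, put $\iota=\log(4^mq^{\otimes m}(e))$. This is a sum of $m$ iid terms with mean $C_E=2-H(q)$. Denote their variance by $V$.

**Corollary 4.4.** *For all $m$ and $d_L$, all $n\ge2$ and all $\eta>0$,*
$$\Pr\Big[\iota\ge\log\frac n\eta\Big]-\eta\ \le\ \mathrm{SDP}_n(\mathcal M^{\otimes m},d_L)\ \le\ F(\mathcal M^{\otimes m},d_L)+\Pr\big[\iota>\log(\eta^2n)\big]+11\eta.$$
*In particular, suppose that $V>0$, that $F(\mathcal M^{\otimes m},d_L)\to0$ along the chosen logical dimensions, and that $\log n=mC_E+t\sqrt{mV}+o(\sqrt m)$. Then*
$$\mathrm{SDP}_n(\mathcal M^{\otimes m},d_L)\to\frac1{\sqrt{2\pi}}\int_t^\infty e^{-s^2/2}\,ds.$$

*Proof.* For the lower bound, take $\varphi$ maximally entangled and let $W$ project onto the Bell states with $\iota\ge\log(n/\eta)$. There are at most $4^m\eta/n$ of these, so $\beta\le\eta/n$ in Proposition 4.2.

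For the upper bound, let $\mathcal N'$ retain only the Pauli errors with $\iota\le\log(\eta^2n)$. Then $J_{\mathcal N'}\le2^{-m}\eta^2n\,\mathbb 1$, so $\lambda(\mathcal N')\le\eta^2n$. By (3), the omitted errors contribute at most their total probability to $\mathrm{SDP}_n$. Omitting them cannot increase $F$. Apply Theorem 4.1 to $\mathcal N'$, using $n/\lfloor n/2\rfloor\le3$. The limit follows from the central limit theorem with $\eta=1/m$. ∎

For instance, the depolarizing channel with error probability $p=1/4$ has $C_E=\frac12\log3$. For one logical qubit, no-cloning gives $F\le3/4$. At levels $3^{(1/2-\delta)m}$ the hierarchy nevertheless returns $1-o(1)$, even with both non-signaling constraints. At levels $3^{(1/2+\delta)m}$ it returns $F+o(1)$.

## 5. PPT and non-signaling constraints

### 5.1. The strengthened hierarchy

We now ask whether further constraints avoid the exponential level. An *$(a,b)$-box* is an operator of trace $d_P^b$ on $a$ encoder blocks $\bar L\bar P$ and $b$ decoder blocks $PL$ with the following properties.

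1. It is invariant under permutations of the encoder blocks and, separately, of the decoder blocks.
2. Tracing out $\bar P$ in an encoder block leaves a tensor factor $\mathbb 1_{\bar L}/d_L$. Tracing out $L$ in a decoder block leaves a tensor factor $\mathbb 1_P$.
3. It is positive semi-definite, and remains so after transposing any set of blocks.

Thus a box is, up to normalization, the Choi operator of a symmetric non-signaling channel with $a+b$ parties that is PPT across every cut. Dropping the tensor factors in property 2 defines its marginal boxes.

Let $\widehat{\mathrm{SDP}}_n(\mathcal N,d_L)$ be the maximum of $f_{\mathcal N}$ over $(1,1)$-marginals of $(n,n)$-boxes. This upper bound on $F$ is at least as tight as level $n$ of the hierarchies in [4, 5], including their PPT variants. Its first level is the non-signaling and PPT bound of [2].

Recall that a channel is PPT if its Choi operator is. It is antidegradable if and only if its Choi state has a symmetric extension to two outputs [26].

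**Theorem 5.1 (Dichotomy).** *Let $\mathcal M$ be a channel.*

*(a) If $\mathcal M$ is PPT or antidegradable, then $\widehat{\mathrm{SDP}}_2(\mathcal M^{\otimes m},d_L)\le3/4$ for all $m$ and all $d_L\ge2$.*

*(b) Otherwise there are $c>0$ and $\varepsilon_\ell\to0$, depending only on $\mathcal M$, such that for every channel $\mathcal N$, every $d_L$ and every $n\le2^{c\ell}$,*
$$\widehat{\mathrm{SDP}}_n(\mathcal N\otimes\mathcal M^{\otimes\ell},d_L)\ge(1-\varepsilon_\ell)\,\widehat{\mathrm{SDP}}_1(\mathcal N,d_L).\tag{9}$$
*Moreover, $\widehat{\mathrm{SDP}}_n(\mathcal M^{\otimes\ell},d_L)\ge1-\varepsilon_\ell$ whenever $n,d_L\le2^{c\ell}$.*

Part (a) is known [2, 27]. Part (b) says that $O(\log n)$ additional noisy channel uses undo the effect of all $n$ levels.

### 5.2. Tests that only one decoder can pass

Let $\Gamma$ denote transposition of all $P$-systems. Part (a) of the next lemma expresses the PPT-distillability of non-PPT states [28, 29], and we include a direct proof. The power of extendible maps for distillation was first observed, in a different setting, in [30].

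**Lemma 5.2.** *Let $\rho_{\bar PP}$ be a state that is not PPT.*

*(a) There are $\gamma>0$ and tests $W$ on $\ell$ copies such that $\operatorname{tr}[W\rho^{\otimes\ell}]\to1$ and $\|W^\Gamma\|\le2^{-\gamma\ell}$ for large $\ell$.*

*(b) If $\rho$ has no symmetric extension to two copies of $P$, one can also arrange*
$$\sum_{j=1}^nW_j\le(1+n2^{-\gamma\ell})\mathbb 1\quad\text{for all }n.$$
*Here $W_j$ acts on $\bar P^{\otimes\ell}$ and the $j$-th of $n$ copies of $P^{\otimes\ell}$.*

*Proof.* (a) A negative eigenvector of $\rho^\Gamma$ yields a Hermitian $G$ with $G^\Gamma\le0$ and $\operatorname{tr}[G\rho]=2$. There is a constant $c_0>0$ such that
$$\|(e^{\zeta G})^\Gamma\|\le e^{c_0|\zeta|^2}\qquad(\operatorname{Re}\zeta\ge0).\tag{10}$$
Indeed, for $|\zeta|\le1$ we have $(e^{\zeta G})^\Gamma=e^{\zeta G^\Gamma}+O(|\zeta|^2)$ and $\|e^{\zeta G^\Gamma}\|\le1$. For $|\zeta|\ge1$ the norm is at most $d_Pe^{|\zeta|\|G\|}$.

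Let $Z$ be a centered Gaussian variable of variance $4c_0\ell$. Put $\chi(x)=\Pr[x+Z\ge\ell]$ and $W=\chi\big(\sum_{l=1}^\ell G^{(l)}\big)$. Chebyshev's inequality gives $\operatorname{tr}[W\rho^{\otimes\ell}]\to1$. By Laplace inversion, for $s>0$,
$$\chi(x)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\zeta(x-\ell)+2c_0\ell\zeta^2}}{\zeta}\,dt,\qquad\zeta=s+it.$$
The exponential factorizes over the copies, so (10) implies
$$\|W^\Gamma\|\le\frac{e^{-\ell(s-3c_0s^2)}}{2\pi s}\int_{\mathbb R}e^{-c_0\ell t^2}dt.$$
For $s=1/(6c_0)$ this decays exponentially.

(b) Separate $\rho$ from the convex set of two-extendible states. This gives a Hermitian $H$ with $\operatorname{tr}[H\rho]=2$ and $H_1+H_2\le0$, where $H_j$ acts on $\bar PP_j$. On $a$ copies, let $\Pi$ be the spectral projector of $\sum_lH^{(l)}$ for $[a,\infty)$. Then $\operatorname{tr}[\Pi\rho^{\otimes a}]\to1$ and $\|\Pi e^{-s\sum_lH^{(l)}}\|\le e^{-sa}$ for $s>0$. Since $e^{sH_1}e^{sH_2}=e^{s(H_1+H_2)}+O(s^2)$, a small fixed $s>0$ gives
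$$\|\Pi_1\Pi_2\|\le e^{-2sa}\|e^{sH_1}e^{sH_2}\|^a\le e^{-sa}.$$
The norm of $\sum_j\Pi_j$ equals that of the block matrix $(\Pi_i\Pi_j)_{ij}$, and is therefore at most $1+ne^{-sa}$.

Now take the tensor product of $\Pi$ on $a=\lfloor\delta\ell\rfloor$ copies with the test from (a) on the remaining copies. It is dominated by $\Pi\otimes\mathbb 1$ and accepts $\rho^{\otimes\ell}$ with probability tending to one. Since $\|\Pi^\Gamma\|\le d_P^a$, its partial transpose still decays exponentially if $\delta>0$ is small. Decreasing $\gamma$ completes the proof. ∎

### 5.3. Establishing the dichotomy

*Proof of Theorem 5.1.* (a) If $\mathcal M$ is PPT, inserting $\mathcal M^{\otimes m}$ into a $(1,1)$-box produces a PPT state on $\bar LL$. Its overlap with $\Phi$ is at most $1/d_L$. If $\mathcal M$ is antidegradable, insert a two-output extension of $\mathcal M^{\otimes m}$ into a $(1,2)$-box. Both decoders then attain the objective value, which is at most $\frac12\|\Phi_{\bar LL_1}+\Phi_{\bar LL_2}\|=\frac12(1+1/d_L)$.

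(b) Apply Lemma 5.2 to the state $\rho$ proportional to $J_{\mathcal M}^T$. Let $\eta=2^{-\gamma\ell}$, and let $d$ be the input dimension of $\mathcal M^{\otimes\ell}$.

*Step 1: extending the decoder.* Put $V=(W+\eta\mathbb 1)/(1+3n\eta)$. Then $V\ge0$ and $V^\Gamma\ge0$. For every $S\subseteq\{1,\dots,n\}$,
$$\sum_{j\notin S}V_j+\sum_{j\in S}V_j^\Gamma\le\mathbb 1.\tag{11}$$
Let $X$ be a $(1,1)$-box for $\mathcal N$, with encoder marginal $\tau$ and decoder marginal $D$. Write $X_j$ for $X$ acting on the encoder and decoder $j$. Define
$$X'=\frac1d\Big[\sum_{j=1}^nV_j\otimes X_j\otimes\bigotimes_{i\ne j}D_i+\Big(\mathbb 1-\sum_{j=1}^nV_j\Big)\otimes\tau\otimes\bigotimes_{i=1}^nD_i\Big],$$
where the $V_j$ act on the systems belonging to $\mathcal M^{\otimes\ell}$.

We check that $X'$ is a $(1,n)$-box for $\mathcal N\otimes\mathcal M^{\otimes\ell}$. Symmetry and normalization are immediate. Tracing out the encoder's outputs turns each $X_j$ into $\mathbb 1/d_L\otimes D_j$, so all terms containing a $V_j$ cancel. Tracing out $L_j$ turns $X_j$ into $\tau\otimes\mathbb 1$, so the two terms containing $V_j$ cancel. What remains is the same expression for $n-1$ decoders, tensored with an identity. This proves property 2. For property 3 it suffices to transpose sets of decoders, and by (11) every tensor factor then stays positive.

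The $(1,1)$-marginal of $X'$ is $\frac1d[V\otimes X+(\mathbb 1-V)\otimes\tau\otimes D]$. Its value is at least $\operatorname{tr}[V\rho^{\otimes\ell}]f_{\mathcal N}(X)$, and the prefactor tends to one uniformly for $n\le2^{\gamma\ell/2}$.

*Step 2: extending the encoder.* The channel $\mathcal M$ is not constant, so it has positive classical capacity. For small $c>0$, another $\ell$ uses therefore transmit one of $n\le2^{c\ell}$ labels with vanishing error.

Take $n$ independent copies of $X'$ and a uniformly random permutation $\pi$. Encoder $i$ uses the encoder port of copy $\pi(i)$ and also sends the label $\pi(i)$. Decoder $j$ holds the $j$-th decoder port of every copy. It decodes the label it receives and uses the port of that copy. It feeds a fixed state into its other ports and discards their outputs.

This construction is symmetric in the encoders and in the decoders. It only applies local channels and shared randomness to boxes, which preserves non-signaling. It also preserves property 3, because transposing a party replaces its local channels by their complex conjugates. We obtain an $(n,n)$-box that reproduces the value of $X'$ whenever the label is decoded correctly. This proves (9) with $2\ell$ additional uses.

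*Step 3: a good first-level point.* We use the standard form of [2]. Let $d_L\ge2$ with $\kappa:=d_L^{-2}\ge\eta$. Put $w=\operatorname{tr}_{\bar P}W/d$, so that $0\le w\le\eta\mathbb 1$, and define
$$U=(1-\kappa)W+\mathbb 1\otimes\big(\kappa\mathbb 1-(1-\kappa)w\big),\qquad X=\frac1d\Big[U\otimes\Phi+(\mathbb 1-U)\otimes\frac{\mathbb 1-\Phi}{d_L^2-1}\Big].$$
Then $U$ is a test with $\operatorname{tr}_{\bar P}U/d=\kappa\mathbb 1$, which gives positivity and property 2. On the symmetric and antisymmetric subspaces of $\bar LL$, the partial transpose of $X$ equals
$$\frac{\mathbb 1\pm d_LU^\Gamma}{d\,d_L(d_L\pm1)}.$$
Both operators are positive, since $\|U^\Gamma\|\le2\kappa\le1/d_L$. Thus $X$ is a $(1,1)$-box for $\mathcal M^{\otimes\ell}$, with value $\operatorname{tr}[U\rho^{\otimes\ell}]\ge\operatorname{tr}[W\rho^{\otimes\ell}]-\eta$.

Applying Steps 1 and 2 to this box proves the last assertion with $3\ell$ uses. Rescaling $\ell$ and $c$, and ignoring spare channel uses, gives the statement as written. ∎

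### 5.4. Consequences for capacity bounds

A sequence of levels $(n_m)$ defines an upper bound $\widehat Q_{(n_m)}(\mathcal M)$ on the quantum capacity. It is the supremum of $\liminf\frac1m\log d_m$ over all sequences $(d_m)$ with $\widehat{\mathrm{SDP}}_{n_m}(\mathcal M^{\otimes m},d_m)\to1$. Write $\widehat Q_1$ for the bound given by the first level.

**Corollary 5.3 (Collapse).** *If $n_m\ge2$ and $\log n_m=o(m)$, then*
$$\widehat Q_{(n_m)}(\mathcal M)=\begin{cases}0&\text{if }\mathcal M\text{ is antidegradable},\\ \widehat Q_1(\mathcal M)&\text{otherwise}.\end{cases}$$
*This number vanishes if and only if $\mathcal M$ is PPT or antidegradable.*

*Proof.* The PPT and antidegradable cases follow from Theorem 5.1(a) and its proof. Otherwise choose $\ell_m\to\infty$ with $\ell_m=o(m)$ and $n_m\le2^{c\ell_m}$. Applying (9) to $\mathcal N=\mathcal M^{\otimes(m-\ell_m)}$ gives $\widehat Q_{(n_m)}\ge\widehat Q_1$. The reverse inequality holds because the levels are nested. Positivity follows from the last assertion of Theorem 5.1. ∎

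For the qubit depolarizing channel with $p<1/4$, the quantum capacity is at most $1-4p$ [31], which tends to zero as $p\to1/4$. These channels are not antidegradable, and each can be degraded to the non-PPT channel $\mathcal M_{1/4}$. All subexponential levels therefore return at least the constant $\widehat Q_1(\mathcal M_{1/4})>0$. Together with Theorem 4.3(a), this shows that for $p$ slightly below $1/4$, levels $2^{o(m)}$ fail to recover the capacity while levels $2^{O(m)}$ succeed. Symmetry reduction does not change these values.

Three questions are not settled here. First, we do not determine the exact threshold exponent of $\widehat{\mathrm{SDP}}_n$. Second, the measurement in Lemma 3.2 is obtained by duality, and we give no efficient procedure for finding it. Third, Theorem 5.1 does not cover Bose-symmetric hierarchies that also transpose purifying registers, as in [10]. These remain a candidate for useful bounds on iid noise at low levels.
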